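# Empirical Bayes Variational Autoencoders: The Exact Order of the Approximation Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how closely a variational autoencoder (VAE) with a Gaussian encoder and decoder can fit a density when the prior, the networks and the latent dimension are unrestricted. The risk is the shortfall of the expected evidence lower bound from the expected log-likelihood of the true density. If the decoder variance is a constant no smaller than $s^2$, the smallest risk is of order exactly $s^8$ for every sufficiently regular non-Gaussian density. The Vanilla VAE, by contrast, has risk at least of order $s^2$. For data on a compact manifold observed with noise level $s$, the exact order is $s^4$. The barrier disappears when the decoder variance may depend on the latent variable. We construct VAEs whose posteriors are exactly diagonal Gaussian, which approximate every density and attain nearly minimax risk at every integer smoothness.

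## 1. Introduction

A variational autoencoder (Kingma and Welling, 2014; Rezende et al., 2014) fits a latent variable model by maximizing the evidence lower bound (ELBO), in which a Gaussian encoder stands in for the posterior. Many successful variants also learn the prior (Tomczak and Welling, 2018; Bauer and Mnih, 2019). Tang and Yang (2021) called this framework the empirical Bayes VAE (EBVAE) and asked how its accuracy depends on the prior, encoder and decoder families. They bounded the risk by an approximation error plus an estimation error. For Gaussian models and data lying within noise $\sigma^*$ of a manifold, their bound on the approximation error is $\sigma^{*2}$ up to logarithms.

That bound has the same order whether the prior is learned or Gaussian, and it comes with no lower bound. It therefore leaves open how much is gained by learning the prior, and whether larger networks or more latent variables could remove the error. Tang and Yang also asked for simple encoder and decoder families that are consistent in greater generality. We address these questions by computing the order of the best risk over all architectures.

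### 1.1. Related Work

Doersch (2016) and Dai and Wipf (2019) showed that the approximation error of a Gaussian VAE can vanish as the decoder variance tends to zero. Reizinger et al. (2022) identified the limiting objective for diagonal encoders and regular decoders. Theorem 7 of Tang and Yang (2021) is the closest quantitative result. We know of no earlier lower bound on the rate that covers all decoders, priors and latent dimensions.

Shekhovtsov et al. (2022) showed that an exactly tight VAE with a diagonal Gaussian encoder and constant decoder variance is jointly Gaussian. Their stability result concerns finite spaces. They also noted that a variable decoder variance admits non-Gaussian laws with Gaussian conditionals. Such laws are classical (Gelman and Meng, 1991; Arnold et al., 2001), and the models of Section 4.3 belong to this class. Our contribution there is their universality and their rates.

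Mattei and Frellsen (2018), Chae et al. (2023) and Kwon and Chae (2024) studied exact maximum likelihood for the same generative models, and the last paper obtained nearly minimax rates. Exact likelihood does not incur the error of the encoder, which is our subject.

### 1.2. Summary of Contributions

1. *We find the exact order of the approximation error of EBVAE with Gaussian models.* Theorem 1 bounds the risk from below by a fourth difference of the log-density, with an absolute constant. Theorem 3 deduces that the order is $s^8$, where $s^2$ is the smallest decoder variance allowed.

2. *We prove that learning the prior improves the order.* A Gaussian prior forces an error of order at least $s^4$, and at least $s^2$ with the usual diagonal encoder (Theorem 5).

3. *We find the exact order for noisy manifold data.* It is $\sigma^{*4}$ for every compact manifold, whatever its topology (Theorem 6).

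4. *We show that Gaussian families suffice for nonparametric estimation with no variational gap.* With a latent-dependent decoder variance, exactly tight VAEs are universal and nearly minimax optimal (Theorem 7).

For a smooth non-Gaussian target, the results are as follows. The latent dimension is unrestricted in every row.

| Prior | Encoder covariance | Decoder variance ($\ge s^2$) | Smallest risk |
|---|---|---|---|
| Gaussian | diagonal | constant | $\gtrsim s^2$ |
| Gaussian | full | constant | $\gtrsim s^4$ |
| learned | diagonal | constant | $\lesssim s^6$ |
| learned | full | constant | $\asymp s^8$ |
| learned | diagonal | latent-dependent | $\lesssim s^N$ for every $N$ |

### 1.3. Notations

The data space is $\mathbb R^d$, the target density is $p_{\mathcal D}$, and $\ell=\log p_{\mathcal D}$. We write $|\cdot|$ for the Euclidean norm, $B(T)$ for the centered ball of radius $T$, and $\phi_\sigma$ for the density of $\mathcal N(0,\sigma^2I_d)$. The squared Hellinger distance is $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, and $H^2\le D_{\rm KL}$. We put $[a]_\pm=\max(\pm a,0)$ and
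$$\Delta_h^4f(x)=\sum_{j=0}^4(-1)^j\binom4j f(x+jh).$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on the sample size, the noise levels or the latent dimension.

### 1.4. Organization

Section 2 defines the approximation error and Section 3 determines its order. Section 4 contains the applications and Section 5 a discussion. Appendix A proves the main results and Appendix B proves the lemmas.

## 2. Empirical Bayes Variational Autoencoder

A *Gaussian VAE* $V$ consists of a latent dimension $d_z$, a prior density $\pi$ on $\mathbb R^{d_z}$, a decoder $p(\cdot|z)=\mathcal N(G(z),\sigma^2I_d)$, and an encoder $q_x=\mathcal N(\mu_x,\Sigma_x)$ with $\Sigma_x\succ0$. The maps $G$, $\mu$ and $\Sigma$ need only be measurable. Except in Section 4.3, $\sigma$ is a constant.

Let $p_V(x)$ and $p_V(z|x)$ be the marginal and the posterior of the model. Following Tang and Yang (2021), the loss and the risk are
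$$m(V,x)=\log\frac{p_{\mathcal D}(x)}{p_V(x)}+D_{\rm KL}\big(q_x\,\|\,p_V(\cdot|x)\big),$$
$$\mathcal R(V)=\mathbb E_{p_{\mathcal D}}\,m(V,x)=D_{\rm KL}\big(p_{\mathcal D}(x)q_x(z)\,\|\,\pi(z)p(x|z)\big).$$
Thus $m(V,x)$ is $\ell(x)$ minus the ELBO. Given i.i.d. data $x_1,\dots,x_n$ from $p_{\mathcal D}$, an *EBVAE estimator* $\hat V$ over a class $\mathcal V$ is a measurable minimizer of $n^{-1}\sum_i m(V,x_i)$ up to an error of $1/n$.

Our main object is
$$\mathcal A(s)=\inf\{\mathcal R(V):\ V\text{ is a Gaussian VAE with constant }\sigma\ge s\}.$$
It bounds from below the risk of every such VAE, however it was designed or trained. The floor $s$ is the parameter $\sigma_1$ of Tang and Yang. It acts as a bandwidth, and without it the empirical ELBO of an unrestricted VAE is unbounded.

## 3. Main Theoretical Results

We begin with an inequality that needs no assumption on the target. Let $D_h$ be the set of $x$ with $p_{\mathcal D}(x)>0$ and $\frac12\le p_{\mathcal D}(x+jh)/p_{\mathcal D}(x)\le2$ for $j=1,\dots,4$.

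**Theorem 1** *There is an absolute constant $c>0$ such that, for every density $p_{\mathcal D}$, every Gaussian VAE $V$ with constant $\sigma$, and every $h\in\mathbb R^d$ with $|h|\le\sigma$,*
$$\mathcal R(V)\ge c\int_{D_h}\big[\Delta_h^4\ell(x)\big]_-^2\;p_{\mathcal D}(x)\,dx .$$

**Remark 2** *Along a line in the data space, the posteriors form an exponential family whose log-partition function is $\log p_V$ plus a quadratic. If they are Gaussian, the sufficient statistic is a quadratic polynomial in $z$. Such a polynomial has a nonnegative fourth cumulant, a fact familiar from the fourth moment theorem (Nourdin and Peccati, 2012). The proof shows that this obstruction is stable, uniformly in $d_z$.*

For the matching upper bound we impose the following condition. It holds, for example, for any compactly supported distribution convolved with a nondegenerate Gaussian.

**Assumption A** $\ell\in C^4(\mathbb R^d)$, and its derivatives of orders $2$, $3$ and $4$ are bounded in norm by $L$.

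**Theorem 3**

*(a) If $p_{\mathcal D}$ is continuous and not Gaussian, there is $c>0$, depending on $p_{\mathcal D}$, such that $\mathcal A(s)\ge cs^8$ for all $s\in(0,1]$.*

*(b) Under Assumption A, there are $C,s_0>0$, depending only on $(d,L)$, such that $\mathcal A(s)\le Cs^8$ for $s\le s_0$. This bound is attained with $d_z=d$. With a diagonal encoder, risk $Cs^6$ is attainable.*

The loss in (a) is caused by the encoder. For instance, $\frac12\mathcal N(-1,1)+\frac12\mathcal N(1,1)$ is exactly of the form $p_V$ whenever $\sigma\le1$, yet $\mathcal A(s)\asymp s^8$.

**Remark 4** *With $u=z-x$, the classical Hermite–Obreshkov two-point formula (Hairer et al., 1993) gives*
$$\ell(z)-\tfrac13\nabla\ell(z)\cdot u=\ell(x)+\tfrac23\nabla\ell(x)\cdot u+\tfrac16u^T\nabla^2\ell(x)u+O\big(\min\{|u|^2,|u|^4\}\big).\tag{1}$$
*Indeed, the formula is exact for cubics, so Taylor's theorem bounds the remainder. The left side is affine in $x$, as the decoder requires. The right side is quadratic in $z$, as the encoder requires. Since $|u|$ is of order $\sigma$, the squared remainder is of order $\sigma^8$.*

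## 4. Applications

### 4.1. Gaussian Priors

A flexible decoder can transport a Gaussian prior to any other prior, so learning the prior does not enlarge the set of marginals. It does, however, improve the order of the risk.

**Theorem 5** *Let $p_{\mathcal D}$ be continuous, positive and not Gaussian. There is $c>0$ such that, for all $s\in(0,1]$, every Gaussian VAE with a Gaussian prior and constant $\sigma\ge s$ has $\mathcal R(V)\ge cs^4$. If in addition the matrices $\Sigma_x$ are diagonal, or $d=1$, then $\mathcal R(V)\ge cs^2$.*

### 4.2. Data Near a Manifold

**Assumption B** $p_{\mathcal D}=\nu*\phi_{\sigma^*}$, where $\nu$ has a smooth positive density, also written $\nu$, on a smooth compact submanifold $\mathcal M\subset\mathbb R^d$ without boundary, of dimension $1\le k<d$.

**Theorem 6** *Under Assumption B, there are $c,C>0$, depending only on $(\mathcal M,\nu)$, such that for all small $\sigma^*$,*
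$$c\,\sigma^{*4}\le\mathcal A(\sigma^*)\le C\sigma^{*4}.$$
*The upper bound is attained with $d_z=d$. Moreover, $\mathcal A(s)\ge cs^8/\sigma^{*4}$ for all $s\le\sigma^*$.*

Tang and Yang obtained the upper bound $\sigma^{*2}$, up to logarithms, for a manifold covered by one chart and with $d_z=k$. Our decoder is the projection onto $\mathcal M$, and our prior thickens $\nu$ in the normal directions with variance $\sigma^{*2}/2$. At exactly this variance, the cubic term of the log-posterior cancels.

### 4.3. Latent-Dependent Decoder Variance

For $d_z>d$, take $a_j,w_j\in\mathbb R^d$, $\alpha_j\in\mathbb R$ and $\tau_j>0$. Put $\Lambda_j(x)=\tau_j^2+|x-a_j|^2$ and
$$\rho(x,z)\propto\exp\Big\{\sum_{j=1}^{d_z}\Big[(\alpha_j+w_j\cdot x)z_j-\tfrac12\Lambda_j(x)z_j^2\Big]\Big\}.$$
Integrating out $z$ gives the integrable function
$$\rho(x)\propto\prod_j\Lambda_j(x)^{-1/2}\exp\Big\{\frac{(\alpha_j+w_j\cdot x)^2}{2\Lambda_j(x)}\Big\}.\tag{2}$$
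Given $x$, the $z_j$ are independent, and both conditionals are Gaussian:
$$z_j\,|\,x\sim\mathcal N\Big(\frac{\alpha_j+w_j\cdot x}{\Lambda_j(x)},\frac1{\Lambda_j(x)}\Big),\qquad x\,|\,z\sim\mathcal N\Big(\frac{\sum_j(z_j^2a_j+z_jw_j)}{|z|^2},\frac{I_d}{|z|^2}\Big).$$
With these as encoder and decoder, and the $z$-marginal as prior, we obtain a *conjugate VAE*. Its ELBO equals its log-likelihood at every $x$.

**Assumption C** For an integer $\beta\ge1$, $\ell\in C^\beta(\mathbb R^d)$. For some $L,\kappa\ge1$, its derivatives of orders $0,\dots,\beta$ are bounded by $L(1+|x|)^\kappa$. All moments of $p_{\mathcal D}$ are finite.

**Theorem 7** *Suppose Assumption C holds, and let $\epsilon>0$.*

*(a) For every large $M$, some conjugate VAE with $d_z\le M$ has $\mathcal R(V)\lesssim M^{-2\beta/d+\epsilon}$.*

*(b) There is a class of conjugate VAEs, depending only on $(n,d,\beta,\kappa,\epsilon)$, over which the EBVAE estimator satisfies, for large $n$,*
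$$\mathbb E\,\mathcal R(\hat V)\lesssim n^{-\frac{2\beta}{2\beta+d}+\epsilon}.$$
*The class is indexed by a compact convex set on which the empirical ELBO is concave.*

*(c) If Assumption C holds for every $\beta$, then for every $N$ and all small $s$, some VAE with a diagonal Gaussian encoder and decoder $\mathcal N(G(z),\sigma(z)^2I_d)$, with $\sigma(z)\ge s$ everywhere, has $\mathcal R(V)\lesssim s^N$.*

Finite Gaussian location mixtures satisfy Assumption C and are dense in $L^1$ among all densities. By (a) and Pinsker's inequality, so are the marginals (2). The rate in (b) is within a factor $n^\epsilon$ of the classical minimax lower bound, which follows from Assouad's lemma applied to local perturbations of a Gaussian (see Tsybakov, 2009).

### 4.4. Rates Without Capacity Control

The variance floor alone controls the estimation error of the fitted density. The approximation bounds therefore give rates for networks of unlimited size.

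**Corollary 8** *Let $\hat V$ be an EBVAE estimator over all Gaussian VAEs with constant $\sigma\ge s$.*

*(a) If Assumption A holds, $\mathbb P(|x_1|>t)\le Le^{-t/L}$ for all $t>0$, and $s=n^{-1/(8+d)}$, then*
$$\mathbb E H^2(p_{\hat V},p_{\mathcal D})\lesssim n^{-8/(8+d)}\log^{2d+1}n .$$

*(b) If Assumption B holds and $s=\sigma^*\ge1/n$, then*
$$\mathbb E H^2(p_{\hat V},p_{\mathcal D})\lesssim\sigma^{*4}+\frac{\log^{2d+1}n}{n\sigma^{*k}} .$$

The rate in (a) is minimax for four derivatives, up to logarithms. For smoothness $\beta$, exact maximum likelihood is nearly minimax with the floor $s=n^{-1/(2\beta+d)}$ (Kwon and Chae, 2024). At that floor, Theorem 3 gives $\mathcal R(\hat V)\gtrsim n^{-8/(2\beta+d)}$, which is polynomially slower than the minimax rate whenever $\beta>4$.

## 5. Discussion

With a learned prior and a constant decoder variance, the best risk of a Gaussian VAE has order $s^8$ for regular non-Gaussian densities and $\sigma^{*4}$ for noisy compact manifolds. No increase in network size or latent dimension improves these orders. Letting the decoder variance depend on the latent variable removes the barrier for smooth densities.

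Several questions remain open. We have not determined the exact exponents in the first three rows of the table. Our lower bounds concern the risk $\mathcal R$, and we do not claim that the error of the marginal $p_V$ alone saturates. Finally, our priors are explicit only up to a normalizing constant, so we make no claim about computation in high dimension.

# Appendix

**Notations.** We write $p=p_{\mathcal D}$. Auxiliary symbols are local to each subsection. For constant $\sigma$, put
$$b_x(z)=\pi(z)\phi_\sigma(x-G(z)),\qquad\varepsilon(x)=\big\|\sqrt{p(x)q_x}-\sqrt{b_x}\big\|_2 .$$
Then
$$\int\varepsilon(x)^2dx\le\mathcal R(V),\tag{3}$$
$$b_{x+h}=b_x\exp\Big\{\frac{h\cdot(G-x)}{\sigma^2}-\frac{|h|^2}{2\sigma^2}\Big\}.\tag{4}$$
If $f$ and $f'\propto fe^D$ are probability densities, then $\log y\le y-1$ gives
$$D_{\rm KL}(f\|f')\le\mathbb E_f(e^D-1-D)\le\tfrac12\mathbb E_f\big[D^2(1+e^D)\big].\tag{5}$$

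## Appendix A. Proof of Main Results

We use two standard facts about Gaussians. See Devroye et al. (2018) for results related to the second.

**Lemma 9** *Let $\epsilon_0=10^{-5}$, let $q$ be a Gaussian distribution in any dimension, and let $T$ be a polynomial of degree at most $4$. If $q(|T|>t)\le\epsilon_0$, then $\|T\|_{L^2(q)}\le2t$.*

**Lemma 10** *For Gaussian densities $q,q'$ in any dimension, $H(q,q')\le C\|q-q'\|_1$ with an absolute constant $C$.*

### A.1. Proof of Theorem 1

All constants in this proof are absolute. Fix $x\in D_h$. For $j=0,\dots,4$, define
$$A_j=\frac{e^{j^2|h|^2/2\sigma^2}}{p(x)}\,p(x+jh)\,q_{x+jh},\qquad B_j=\frac{e^{j^2|h|^2/2\sigma^2}}{p(x)}\,b_{x+jh},$$
and let $\delta^2=\sum_j\|\sqrt{A_j}-\sqrt{B_j}\|_2^2$. By (3), $\int_{D_h}\delta^2p\le5e^8\mathcal R(V)$. It therefore suffices to prove
$$\Delta_h^4\ell(x)\ge-C\delta .\tag{6}$$
Since $|\Delta_h^4\ell(x)|\le16\log2$, we may assume that $\delta$ is small.

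Each $A_j$ is a multiple of a Gaussian density, with mass in $[\frac12,2e^8]$. Fourth differences annihilate quadratics, so the fourth difference of $j\mapsto\log\int A_j$ is $\Delta_h^4\ell(x)$. By (4), the sequence $B_j(z)$ is geometric in $j$.

For $t\in[0,4]$, let $g_t=A_0^{1-t/4}A_4^{t/4}$, which is again a multiple of a Gaussian density. We use the Cauchy–Schwarz bound
$$\|\sqrt{fg}-\sqrt{f'g'}\|_1\le\|\sqrt f-\sqrt{f'}\|_2\|\sqrt g\|_2+\|\sqrt{f'}\|_2\|\sqrt g-\sqrt{g'}\|_2 .\tag{7}$$
It gives $\|A_j-B_j\|_1\le C\delta$. Since $B_2=\sqrt{B_0B_4}$, it also gives $\|g_2-B_2\|_1\le C\delta$. Hence $\|g_2-A_2\|_1\le C\delta$. Lemma 10, applied after normalization, yields $\|\sqrt{g_2}-\sqrt{A_2}\|_2\le C\delta$, and so $\|\sqrt{g_2}-\sqrt{B_2}\|_2\le C\delta$.

Now apply (7) to $g_1=\sqrt{g_0g_2}$ and $g_3=\sqrt{g_2g_4}$. We obtain $\|g_j-B_j\|_1\le C\delta$ for every $j$. Writing $\psi(t)=\log\int g_t$, we conclude that
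$$\Big|\psi(j)-\log\int A_j\Big|\le C\delta,\qquad j=0,\dots,4 .$$

Finally, $\psi''''(t)$ is the fourth cumulant of the quadratic polynomial $\frac14\log(A_4/A_0)$ under the Gaussian density proportional to $g_t$. After whitening and rotating, this polynomial is a constant plus $\sum_i(\lambda_i\xi_i^2+\alpha_i\xi_i)$, with independent standard normal $\xi_i$. The $i$th term has cumulant generating function
$$-\tfrac12\log(1-2\lambda_iu)+\frac{\alpha_i^2u^2}{2(1-2\lambda_iu)} .$$
Therefore $\psi''''(t)=48\sum_i(\lambda_i^4+\lambda_i^2\alpha_i^2)\ge0$. The fourth difference of $\psi$ is then nonnegative, and (6) follows. ∎

### A.2. Proof of Theorem 3

**Part (a).** Since $\mathcal A$ is nondecreasing, it suffices to show that $p$ is Gaussian whenever $\mathcal A(s_i)=o(s_i^8)$ along some sequence $s_i\to0$.

Fix a unit vector $v$ and let $h=s_iv$. Each compact subset of $\Omega=\{p>0\}$ is eventually contained in $D_h$. By Theorem 1, $s_i^{-4}[\Delta_h^4\ell]_-\to0$ in $L^2_{\rm loc}(\Omega)$. Hence, for every nonnegative $\psi\in C_c^\infty(\Omega)$,
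$$\int\ell\,\partial_v^4\psi=\lim_i s_i^{-4}\int\psi\,\Delta_h^4\ell\ge0 .$$
Because $\ell$ is continuous, we may let $\psi$ concentrate on a line. On any line segment in $\Omega$, the restriction of $\ell$ therefore has a nonnegative fourth distributional derivative, so its second derivative is a convex function.

A convex function is bounded below on bounded intervals. Thus $\ell$ cannot tend to $-\infty$ at a finite endpoint of such a segment, and $\Omega=\mathbb R^d$.

A nonconstant convex function on $\mathbb R$ tends to $+\infty$ at one end. So the second derivative of $\ell$ is constant on every line along which $p$ is integrable. In each direction this covers almost every line, and by continuity $\ell$ is quadratic on every line. Hence $\ell$ is a quadratic polynomial and $p$ is Gaussian.

**Part (b).** Take $\sigma=s$, $t=\sigma^2$, $d_z=d$ and $u=z-x$. Define the encoder by
$$q_x(z)=\phi_\sigma(u)\exp\big\{\tfrac23\nabla\ell(x)\cdot u+\tfrac16u^T\nabla^2\ell(x)u-N(x)\big\},$$
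where $N(x)$ normalizes the density. For small $t$ it is Gaussian, with
$$\Sigma_x=t\big(I-\tfrac t3\nabla^2\ell(x)\big)^{-1},\qquad\mu_x=x+\tfrac23\Sigma_x\nabla\ell(x).$$
Put $S=1+|\nabla\ell(x)|$ and $\gamma=\frac16\operatorname{tr}\nabla^2\ell+\frac29|\nabla\ell|^2$. Then
$$N=-\tfrac12\log\det\big(I-\tfrac t3\nabla^2\ell\big)+\tfrac29\nabla\ell^T\Sigma_x\nabla\ell=t\gamma(x)+O(t^2S^2).$$
With $w=\frac13\nabla\ell-t\nabla\gamma$, choose
$$G(z)=z+tw(z),\qquad\pi\propto\exp\big\{\ell-t\gamma+\tfrac t2|w|^2\big\}.$$
The joint density of the model is proportional to
$$\phi_\sigma(u)\exp\{\ell(z)-t\gamma(z)-w(z)\cdot u\}=p(x)q_x(z)e^D,$$
where
$$D=\mathrm{Rem}+t\big[\gamma(x)-\gamma(z)+\nabla\gamma(z)\cdot u\big]+\big[N(x)-t\gamma(x)\big]$$
and $\mathrm{Rem}$ is the remainder in (1). On the segment from $x$ to $z$, the first two derivatives of $\gamma$ are $O(S+|u|)$. The middle term is therefore $O\big(t(S+|u|)\min\{|u|,|u|^2\}\big)$.

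Under $p(x)q_x(z)$, write $z=\mu_x+\Sigma_x^{1/2}\xi$ and $Y=S+|\xi|$. Then $|u|\le C\sigma Y$, so
$$|D|\le C\min\{\sigma^4Y^4,\ \sigma^2Y^2\}.$$
Exponentiating the inequality $\ell(x+v)\ge\ell(x)+v\cdot\nabla\ell(x)-L|v|^2/2$ and integrating over $x$ gives $\mathbb E e^{v\cdot\nabla\ell}\le e^{L|v|^2/2}$. Hence $\mathbb Ee^{cY^2}\le C$. For small $\sigma$, this shows that $\mathbb Ee^D<\infty$, so $\pi$ is normalizable. By (5),
$$\mathcal R(V)\le C\sigma^8\,\mathbb E\big[Y^8e^{C\sigma^2Y^2}\big]\le C'\sigma^8 .$$

For a diagonal encoder, take $\pi=p$, $G(z)=z+\frac t2\nabla\ell(z)$ and $q_x=\mathcal N(G(x),tI)$. Now
$$D=\ell(z)-\ell(x)-\tfrac12\big(\nabla\ell(x)+\nabla\ell(z)\big)\cdot u-\tfrac t8\big(|\nabla\ell(z)|^2-|\nabla\ell(x)|^2\big).$$
This is the log acceptance ratio of the Langevin algorithm (Roberts and Rosenthal, 1998). The trapezoidal rule gives $|D|\le C\min\{\sigma^3Y^3,\sigma^2Y^2\}$, and (5) gives $\mathcal R(V)\le C\sigma^6$. ∎

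### A.3. Proof of Theorem 5

Define
$$\delta(x)=\max_{k\in\{-1,0,1\}^d}\frac{\varepsilon(x+\sigma k)}{\sqrt{p(x+\sigma k)}} .$$
Put $(\eta,\gamma)=(\delta,2)$ if the encoder is diagonal or $d=1$, and $(\eta,\gamma)=(\sqrt\delta,4)$ otherwise. The next lemma says that a Gaussian prior forces the decoder to be locally almost affine.

**Lemma 11** *Let $p$ be continuous and positive, $\pi$ Gaussian, and $K\subset\mathbb R^d$ compact. There are $\eta_0,C>0$ depending only on $d$, and $\sigma_0>0$ depending only on $(p,K)$, with the following property. If $\sigma\le\sigma_0$, one can attach an affine map $g_x:\mathbb R^{d_z}\to\mathbb R^d$ to each $x\in K$ with $\eta(x)\le\eta_0$, so that for any two such points with $|x-x'|\le\sigma$, writing $\bar\eta=\eta(x)+\eta(x')$,*
$$\|\Sigma_x^{1/2}\Sigma_{x'}^{-1}\Sigma_x^{1/2}-I\|_F\le C\bar\eta,\qquad|\Sigma_x^{-1/2}(\mu_{x'}-\mu_x)|\le C,\tag{8}$$
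$$\|g_x-x\|_{L^2(q_x)}\le C\sigma,\qquad\|g_x-g_{x'}\|_{L^2(q_x)}\le C\sigma\bar\eta .\tag{9}$$

Suppose the theorem fails. Then there is a sequence of VAEs of the stated type with $\mathcal R\to0$ and $\mathcal R=o(\sigma^\gamma)$. By Theorem 3(a), $\sigma\to0$.

Fix a closed ball $K$ and put $N=\lceil\operatorname{diam}(K)/\sigma\rceil$. For $y,y'\in K$, let $y_j=y+\frac jN(y'-y)$ and $\theta(y,y')=\sum_{j=0}^N\eta(y_j)$.

If $\theta$ is small enough, (8) shows that all the $\Sigma_{y_j}$ agree within a factor $2$ as quadratic forms, and that $|\Sigma_{y_j}^{-1/2}(\mu_{y'}-\mu_{y_j})|\le CN$. Consequently $\|g\|_{L^2(q_{y'})}\le CN\|g\|_{L^2(q_{y_j})}$ for every affine $g$. Telescoping (9), we get
$$\|g_y-y'\|_{L^2(q_{y'})}\le C\sigma+CN\sigma\theta\le C_K(\sigma+\theta).\tag{10}$$

Let $y,y'$ be independent and uniform on $K$. Each $y_j$ then has density at most $2^d/\operatorname{vol}(K)$. By (3), $\int_K\delta^2\le C_K\mathcal R$, so Jensen's inequality gives
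$$\mathbb E\,\theta\le C_K\,\sigma^{-1}\mathcal R^{1/\gamma}\to0 .$$
For each VAE in the sequence, we can therefore fix $y$ so that $\theta(y,\cdot)\to0$ in $L^1(K)$.

Draw $(X,Z)$ from $p(x)q_x(z)$. By (10), $(g_y(Z)-X)\mathbf 1_K(X)\to0$ in probability. By Pinsker's inequality, the law of $Z$ is within $\sqrt{\mathcal R}$ of the Gaussian $\pi$ in total variation. Since $g_y$ is affine, $p$ is within Prokhorov distance $\mathbb P(X\notin K)+o(1)$ of a possibly degenerate Gaussian law. Such laws form a weakly closed set, and $K$ is arbitrary. Hence $p$ is Gaussian, a contradiction. ∎

### A.4. Proof of Theorem 6

Write $\sigma=\sigma^*$, and let $\mathrm{II}$ be the second fundamental form of $\mathcal M$.

**Lower bound.** Let $y_0\in\mathcal M$ be farthest from the origin, and let $v$ be a unit tangent vector at $y_0$. Then $y_0\cdot\mathrm{II}(v,v)\le-1$, so $\mathrm{II}(v,v)\ne0$. The function $f=\frac12\operatorname{dist}(\cdot,\mathcal M)^2$ is smooth near $y_0$, and
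$$f(y_0+tv)=\tfrac18t^4|\mathrm{II}(v,v)|^2+O(|t|^5).$$
Hence $\partial_v^4f\ge c>0$ on a ball $U$ around $y_0$.

Shrink $U$ if necessary. For $x\in U$, the Morse lemma with parameters gives local coordinates $\zeta$ on $\mathcal M$, depending smoothly on $x$, in which $\frac12|x-y|^2=f(x)+\frac12|\zeta|^2$. Inserting a cutoff in the integral that defines $p$, we get
$$p(x)=c_\sigma\, e^{-f(x)/\sigma^2}\big\{\mathbb E\,J(x,\sigma\xi)+E_\sigma(x)\big\},\qquad\xi\sim\mathcal N(0,I_k).$$
Here $c_\sigma$ does not depend on $x$, the function $J$ is smooth and compactly supported in $\zeta$, and $J(x,0)\ge c$. Every derivative of $E_\sigma$ is exponentially small in $\sigma^{-2}$. For small $\sigma$, it follows that on $U$,
$$\partial_v^4\ell\le-c/\sigma^2,\qquad|\nabla\ell|\le\operatorname{dist}(\cdot,\mathcal M)/\sigma^2+C .$$
Let $h=\theta sv$ with $\theta$ a small constant. The points of the concentric half ball that lie within $\sigma$ of $\mathcal M$ then belong to $D_h$. They carry probability at least $c$ and satisfy $\Delta_h^4\ell\le-cs^4/\sigma^2$. Theorem 1 gives $\mathcal A(s)\ge cs^8/\sigma^4$.

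**Upper bound.** Let $G:\mathbb R^d\to\mathcal M$ be a measurable nearest-point map, and take
$$\pi(z)\propto\nu(G(z))\exp\{-|z-G(z)|^2/\sigma^2\}.$$

*The marginal.* In a fixed tubular neighborhood, write $z=y+w$ with $w$ normal to $\mathcal M$ at $y$. The Jacobian equals $1$, plus a linear function of $w$, plus $O(|w|^2)$. The linear term integrates to zero, and the mass of $\pi$ outside the tube is $O(e^{-c/\sigma^2})$. Hence $G_\#\pi\ge\omega\nu$ for a function $\omega=1+O(\sigma^2)$ with $\int\omega\,d\nu=1-O(e^{-c/\sigma^2})$. By data processing,
$$D_{\rm KL}(p\|p_V)\le-\int\log\omega\,d\nu\le\int\big\{1-\omega+C(\omega-1)^2\big\}d\nu\le C\sigma^4 .$$

*The posterior.* Fix $x$, and put $y=G(x)$, $w=x-y$ and $u=z-y$. Let $u_T$ and $u_N$ be the tangent and normal parts of $u$ at $y$. The posterior is proportional to $\nu(G(z))e^{-\Phi(z)/\sigma^2}$, where
$$\Phi(z)=\tfrac12|G(z)-y|^2+|z-G(z)|^2-w\cdot(G(z)-y).$$
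Near $y$, the manifold is the graph of $\psi(t)=\frac12\mathrm{II}(t,t)+O(|t|^3)$ over its tangent space. If $G(z)=y+t+\psi(t)$, the first-order condition for the nearest point gives $t=u_T+\nabla\psi(u_T)^Tu_N+O(|u|^3)$. Therefore
$$\tfrac12|G(z)-y|^2=\tfrac12|u_T|^2+u_N\cdot\mathrm{II}(u_T,u_T)+O(|u|^4),$$
$$|z-G(z)|^2=|u_N|^2-u_N\cdot\mathrm{II}(u_T,u_T)+O(|u|^4).$$
The cubic terms cancel.

Suppose first that $|w|\le r_1$, a small constant. Then
$$\Phi=\Psi(u)+O(|u|^4+|w||u|^3),\qquad\Psi(u)=\tfrac12|u_T|^2+|u_N|^2-\tfrac12w\cdot\mathrm{II}(u_T,u_T).$$
This estimate holds for all $u$, since both $\Phi$ and $\Psi$ are $O(|u|^2)$. Choose the Gaussian encoder
$$q_x\propto\exp\{-\Psi(u)/\sigma^2+\nabla\log\nu(y)\cdot u_T\}.$$
The posterior is proportional to $q_xe^D$, with
$$D=\frac{\Psi-\Phi}{\sigma^2}+\log\frac{\nu(G(z))}{\nu(y)}-\nabla\log\nu(y)\cdot u_T=O\Big(\frac{|u|^4+|w||u|^3}{\sigma^2}+|u|^2\Big).$$
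By compactness, $|w\cdot(y'-y)|\le C|w||y'-y|^2$ for all $y'\in\mathcal M$. For small $r_1$, this gives
$$\Phi\ge\tfrac14|G(z)-y|^2+|z-G(z)|^2\ge\tfrac15|u|^2 .$$
Also $\Psi\asymp|u|^2$. Thus both $q_x$ and $q_xe^D$ are at most $C\sigma^{-d}e^{-c|u|^2/\sigma^2}$, and (5) yields
$$D_{\rm KL}\big(q_x\|p_V(\cdot|x)\big)\le C(\sigma^4+\sigma^2|w|^2).$$

If $|w|>r_1$, take $q_x=\mathcal N(y,\sigma^2I)$. Since $y$ is nearest to $x$, we have $|z-G(z)|^2\le\Phi\le C(1+|w|+|u|^2)$. The divergence is therefore at most $C(1+|w|)/\sigma^2$.

Under $p$, $|w|$ is at most the norm of the $\mathcal N(0,\sigma^2I_d)$ noise. Averaging the two bounds gives $O(\sigma^4)$. ∎

### A.5. Proof of Theorem 7

We use a version of the standard bracketing bound for sieve likelihood (Wong and Shen, 1995).

**Lemma 12** *Let $\mathcal V$ be a class of VAEs and $B\subset\mathbb R^d$ a measurable set. Suppose there are functions $f_1,\dots,f_J$ such that, for each $V\in\mathcal V$, some $j$ satisfies $p_V\le f_j$ on $B$ and $\int_B(f_j-p_V)\le n^{-2}$. Then*
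$$\mathbb EH^2(p_{\hat V},p)\le\inf_{\mathcal V}\mathcal R+\frac{2\log(1+J)+4}n+2n\,\mathbb P(x_1\notin B).$$

Fix $0<\iota\le1/(2\kappa)$. For small $r$, put $T=r^{-\iota}$ and $\eta=r/T$. Constants may depend on $\iota$ but not on $r$. Poisson summation gives, for $g\in C_c^\infty(\mathbb R^d)$ and $j>d$,
$$\Big|\eta^d\sum_{a\in\eta\mathbb Z^d}g(a)-\int g\Big|\le C_j\eta^j\|\nabla^jg\|_1 .\tag{11}$$

**Step 1: a rational kernel.** Let $b=\beta+2d+1$, and let $K_0$ be the probability density proportional to $\prod_{i=1}^{b+d}(i+|x|^2)^{-1}$. Put
$$K(x)=\sum_{l=1}^b(-1)^{l+1}\binom bl\, l^{-d}K_0(x/l).$$
This is a kernel of order $b$: it integrates to $1$, its moments of orders $1,\dots,b-1$ vanish, and $\int|x|^b|K|<\infty$. By partial fractions,
$$K(x)=\sum_{\tau\in\mathcal T}\frac{k_\tau}{\tau^2+|x|^2}$$
for a finite set $\mathcal T\subset[1,\infty)$. Write $K_r=r^{-d}K(\cdot/r)$.

**Step 2: the models.** Let $\mathcal L=\eta\mathbb Z^d\cap B(4T)$. To each $(a,\tau)\in\mathcal L\times\mathcal T$, attach a real coefficient $c=c_{a,\tau}$ and $d+1$ latent coordinates, all with $\Lambda=(r\tau)^2+|x-a|^2$. As their affine functions $\alpha_j+w_j\cdot x$, take
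$$\sqrt{2[c]_+}\qquad\text{and}\qquad\sqrt{2[c]_-}\,\frac{(x-a)_i}{r\tau},\quad i=1,\dots,d .$$
These coordinates contribute $c/\Lambda$ plus a constant to the exponent in (2). The marginal is therefore $\rho_c\propto e^{F_c-S}$, where
$$F_c(x)=\sum_{a,\tau}\frac{c_{a,\tau}}{(r\tau)^2+|x-a|^2},\qquad S(x)=\frac{d+1}2\sum_{a,\tau}\log\Big(1+\frac{|x-a|^2}{(r\tau)^2}\Big).$$
We have
$$d_z\lesssim r^{-d}T^{2d}\le r^{-2d},\qquad0\le S(x)\lesssim r^{-2d}\log\big((2+|x|)/r\big).$$
Keeping a single term of $S$ shows that $\int e^{-S}\lesssim1$.

**Step 3: every derivative of $S$ is $O(r^{-2d-1})$ on $B(3T)$.** The bound on $S$ itself is in Step 2. For the derivatives, let $\lambda(u)=\log(1+|u|^2/(r\tau)^2)$. Its derivatives of order $i\ge1$ are $O((r+|u|)^{-i})$. Take $\psi\in C_c^\infty(B(1))$ with $\psi=1$ on $B(1/2)$.

Every derivative of $(1-\psi)\lambda$ is $O(\log(1/r))$ on $B(7T)$, so these terms contribute $O(r^{-2d-1})$. For $x\in B(3T)$, the sum of $(\psi\lambda)(x-a)$ over $\mathcal L$ equals its sum over the whole lattice. A derivative of $\psi\lambda$ of order $i\ge1$ integrates to zero. By (11), its lattice sum is $O(\eta^{-d}r^{-i}T^{-j})$, which is $O(1)$ for large $j$.

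**Step 4: approximation.** Let $\chi=\chi_0(\cdot/T)$, where $\chi_0$ is smooth, takes values in $[0,1]$, equals $1$ on $B(1)$ and vanishes outside $B(2)$. Put
$$f=\chi\ell+\chi(S+T).$$
The first term has $C^\beta$ norm $O(T^\kappa)$, and the second has $C^b$ norm $O(r^{-2d-1})$. Convolution with a kernel of order $b$ at scale $r$ therefore changes $f$ by $O(\omega)$ uniformly, where $\omega=r^\beta T^\kappa\to0$.

Let $\tilde f$ be such a convolution with a smooth compactly supported kernel. Then $\tilde f$ is supported in $B(3T)$, its derivatives of order $j$ are $O(r^{-2d-1-j})$, and $\|\tilde f*K_r-f\|_\infty\lesssim\omega$. Choose $c^*_{a,\tau}=\eta^dr^{2-d}k_\tau\tilde f(a)$, so that
$$F_{c^*}(x)=\eta^d\sum_a\tilde f(a)K_r(x-a).$$
By (11), $\|F_{c^*}-\tilde f*K_r\|_\infty\lesssim T^{d-j}r^{-3d-1}$ for every $j>d$. Hence, for small $r$,
$$\|F_{c^*}-f\|_\infty\lesssim\omega,\qquad\|c^*\|_\infty\le r^{-2d-1}.$$

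Now $\rho_{c^*}\propto pe^D$, where
$$D=F_{c^*}-S-T-\ell=-(1-\chi)(\ell+S+T)+O(\omega).$$
On $B(T)$ we have $|D|\lesssim\omega$. Outside $B(T)$, convexity of the exponential gives $pe^D\lesssim p+e^{-S-T}$, and $|D|\lesssim|\ell|+S+T$. Since all moments of $p$ are finite, this region contributes less than any power of $r$ to $\mathbb E(e^D-1-D)$. By (5),
$$D_{\rm KL}(p\|\rho_{c^*})\lesssim r^{2\beta}T^{2\kappa}.\tag{12}$$
For a conjugate VAE this divergence is the risk. Since $d_z\lesssim r^{-d}T^{2d}$, taking $\iota$ small proves (a).

**Step 5: estimation.** Take $r=n^{-1/(2\beta+d)}$, and let $c$ range over the compact convex set
$$\|c\|_\infty\le r^{-2d-1},\qquad\|F_c-\chi(S+T)\|_\infty\le T^{\kappa+1}.$$
This set contains $c^*$ for large $n$. The densities $\rho_c$ form an exponential family, so the empirical ELBO is concave in $c$.

Since $\|\log\rho_c-\log\rho_{c'}\|_\infty\le2r^{-2}\|c-c'\|_1$, a grid of coefficients provides the functions in Lemma 12, with $B=\mathbb R^d$ and $\log J\lesssim d_z\log n$. Thus
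$$\mathbb EH^2(p_{\hat V},p)\lesssim r^{2\beta}\big(T^{2\kappa}+T^{2d}\log n\big).$$
The second constraint on $c$ gives $\log\rho_c=-(1-\chi)(S+T)+O(T^{\kappa+1})$. Hence $[\log(p/\rho_c)]_+$ is $O(T^{\kappa+1})$ on $B(T)$, and $O(T^{\kappa+1}+|\ell|+S)$ elsewhere. The elementary inequality
$$y\log y-y+1\le C(1+[\log y]_+)(\sqrt y-1)^2$$
and the moment assumption now give, uniformly in $c$,
$$D_{\rm KL}(p\|\rho_c)\lesssim T^{\kappa+1}H^2(p,\rho_c)+r^{2\beta}.$$
Taking $\iota$ small proves (b).

**Step 6: imposing a floor.** In the model with coefficients $c^*$, every encoder mean and standard deviation is $O(r^{-d-3})$, uniformly in $x$. Hence $(\mathbb E|Z|^j)^{1/j}\lesssim r^{-2d-3}$ for every $j$.

Replace the decoder standard deviation $1/|z|$ by $\max\{s,1/|z|\}$, keeping the prior, the encoder and the decoder mean. This lowers the log-density of the decoder by at most $d[\log(s|z|)]_+\le d(s|z|)^j$. With $r=s^{1/(4d+6)}$, (12) shows that the new risk is $O(r^{2\beta-1}+s^{j/2})$. Taking $\beta$ and $j$ large proves (c). ∎

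### A.6. Proof of Corollary 8

We use a standard entropy bound for Gaussian mixtures (compare Ghosal and van der Vaart, 2007). Every $p_V$ is the convolution of $\phi_s$ with a probability measure. By Fourier inversion, $|\partial_v^jp_V|\le s^{-d-j}\sqrt{j!}$ for unit vectors $v$, and $|\partial^\gamma p_V|\le s^{-d-|\gamma|}\sqrt{\gamma!}$ for multi-indices $\gamma$. For any center $a$, the function $u\mapsto s^dp_V(a+su)$ is therefore within $1/\sqrt{j!}$, on the unit ball, of a polynomial of degree less than $j$ with coefficients in $[-1,1]$.

Suppose $B$ is covered by $N$ balls of radius $s$. Take $j\asymp\log(Nn)$, round the coefficients, and add the total error to each polynomial. This gives functions as in Lemma 12 with $\log J\lesssim N\log^{d+1}(Nn)$.

In (a), take $B=B(C\log n)$, so that $N\lesssim s^{-d}\log^dn$. In (b), let $B$ be the set of points within $C\sigma^*\sqrt{\log n}$ of $\mathcal M$, so that $N\lesssim\sigma^{*-k}\log^{d/2}n$. In both cases $\mathbb P(x_1\notin B)\le n^{-2}$. Lemma 12, with Theorem 3(b) or Theorem 6, completes the proof. ∎

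## Appendix B. Remaining Proofs

### B.1. Proofs of Lemmas 9 and 10

Gaussian hypercontractivity (Nourdin and Peccati, 2012) gives $\|T\|_{L^4(q)}\le9\|T\|_{L^2(q)}$ for polynomials of degree at most $4$. If $T\neq0$, the Paley–Zygmund inequality then gives
$$q\big(|T|>\tfrac12\|T\|_{L^2(q)}\big)\ge(3/4)^2\,9^{-4}>\epsilon_0 .$$
This proves Lemma 9.

For Lemma 10, let $t=\|q-q'\|_1$. We may assume $t<\epsilon_0/2$. The quadratic polynomial $T=\log(q'/q)$ satisfies $\mathbb E_q|e^T-1|=t$. By Markov's inequality, $q(|T|>2t/\epsilon_0)\le\epsilon_0$. Lemma 9 gives $\|T\|_{L^2(q)}\le4t/\epsilon_0$, and so
$$\int_{q'\le q}(\sqrt q-\sqrt{q'})^2\le\tfrac14\mathbb E_qT^2\le4t^2/\epsilon_0^2 .$$
Exchange $q$ and $q'$ and add the two bounds. ∎

### B.2. Proof of Lemma 11

All constants depend only on $d$. Put $r_y=b_y/p(y)$, $W=(G-x)/\sigma$, $\bar\delta=\delta(x)+\delta(x')$ and
$$\mathcal Y=\{x,x'\}+\sigma\{-1,0,1\}^d .$$
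Then $\|\sqrt{q_y}-\sqrt{r_y}\|_2\le\bar\delta$ for $y\in\mathcal Y$. We take $\eta_0$ small, and choose $\sigma_0$ so that $|\ell(y)-\ell(x)|\le\eta_0$ on $\mathcal Y$.

**Step 1: a good event.** The functions $r_{x\pm\sigma e_i}$ have bounded mass, so (4) gives $\int e^{\pm W_i}r_x\le C$. Also $\|q_x-r_x\|_1\le C\bar\delta$. Hence $q_x(|W|>C)\le\epsilon_0/2$ for a large enough $C$.

By Markov's inequality, outside a further set of $q_x$-probability $\epsilon_0/2$,
$$|\sqrt{q_y}-\sqrt{r_y}|\le C\bar\delta\sqrt{q_x}\qquad\text{for all }y\in\mathcal Y .$$
On the remaining event, $q_x\asymp r_x\asymp r_y$ by (4). Thus, with $q_x$-probability at least $1-\epsilon_0$,
$$|W|\le C,\qquad|\log(q_y/r_y)|\le C\bar\delta\quad\text{for all }y\in\mathcal Y .\tag{13}$$

**Step 2: polynomial identities.** Define a vector $P_x$ of quadratic polynomials in $z$ by
$$P_{x,i}=\frac12+\log\frac{p(x+\sigma e_i)\,q_{x+\sigma e_i}}{p(x)\,q_x}.$$
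On the event (13), formula (4) shows that $x+\sigma P_x$ and $x'+\sigma P_{x'}$ both equal $G+O(\sigma\bar\delta)$. On the same event, $\log(q_x/\pi)+\frac12|W|^2$ is within $O(\bar\delta)$ of a constant. Since $\pi$ is Gaussian, $\log(q_x/\pi)$ is a quadratic polynomial. Lemma 9 therefore gives the following bounds in $L^2(q_x)$:
$$\|P_x\|\le C,\qquad\|(x+\sigma P_x)-(x'+\sigma P_{x'})\|\le C\sigma\bar\delta,\tag{14}$$
$$\big\|\log(q_y/q_x)-k\cdot P_x+\tfrac12|k|^2+\ell(y)-\ell(x)\big\|\le C\bar\delta\quad\text{for }y=x+\sigma k\in\mathcal Y,\tag{15}$$
$$\big\||P_x|^2-U\big\|\le C\delta\quad\text{for some quadratic polynomial }U .\tag{16}$$
In (16) and below, $\delta=\delta(x)$. That bound is obtained by taking $x'=x$.

**Step 3: $P_x$ is almost affine.** In the coordinates $\xi=\Sigma_x^{-1/2}(z-\mu_x)$, write
$$P_{x,i}=c_i+a_i\cdot\xi+\xi^TQ_i\xi-\operatorname{tr}Q_i$$
with $Q_i$ symmetric. By (14), $c_i$ and $a_i$ are bounded. The Hermite components of degrees $4$ and $3$ in (16) give
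$$\Big\|\operatorname{Sym}\sum_iQ_i\otimes Q_i\Big\|_F\le C\delta,\qquad\Big\|\operatorname{Sym}\sum_ia_i\otimes Q_i\Big\|_F\le C\delta,\tag{17}$$
where $\operatorname{Sym}$ denotes symmetrization. Testing the first tensor on $v^{\otimes4}$, for unit vectors $v$, gives $\|Q_i\|_{\rm op}^2\le C\delta$. The squared norm of that tensor is
$$\sum_{i,j}\Big\{\tfrac13\langle Q_i,Q_j\rangle^2+\tfrac23\operatorname{tr}(Q_iQ_jQ_iQ_j)\Big\}.$$
Let $F=\max_i\|Q_i\|_F$. Each trace is at least $-\|Q_iQ_j\|_F^2\ge-C\delta F^2$. Hence $F^4\le C\delta^2+C\delta F^2$, so $F\le C\sqrt\delta$.

To improve this in the two special cases, we first show that the $a_i$ are almost orthonormal. For bounded $a$ and small $\|Q\|_F$,
$$\log\mathbb Ee^{c+a\cdot\xi+\xi^TQ\xi-\operatorname{tr}Q}=c+\tfrac12|a|^2+O(\|Q\|_F).$$
Since $\mathbb E_{q_x}(q_y/q_x)=1$, (15) gives
$$\sum_ik_ic_i+\tfrac12\Big|\sum_ik_ia_i\Big|^2-\tfrac12|k|^2=O(\eta_0),\qquad k\in\{-1,0,1\}^d .$$
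The Gram matrix of the $a_i$ is therefore $I+O(\eta_0)$, and the tensor $A=\sum_ia_i\otimes Q_i$ has $\|A\|_F^2\ge F^2/2$. Moreover,
$$\|\operatorname{Sym}A\|_F^2=\tfrac13\|A\|_F^2+\tfrac23\sum_{j,k,l}A_{jkl}A_{kjl}.$$
If $d=1$, the last sum is $|Q_1a_1|^2\ge0$. If the encoder is diagonal, each $Q_i$ is diagonal and the sum is $\sum_jA_{jjj}^2\ge0$. In both cases, (17) gives $F\le C\delta$. Thus $F\le C\eta(x)$ in every case.

**Step 4: conclusion.** By (15) with $y=x'$, the polynomial $\log(q_{x'}/q_x)$ has a bounded linear part in $\xi$, and its quadratic part has Frobenius norm $O(\bar\eta)$. This proves (8).

From (8), the Gaussian integral $\int q_x^2/q_{x'}$ is bounded. Cauchy–Schwarz and hypercontractivity then give $\|T\|_{L^2(q_x)}\le C\|T\|_{L^2(q_{x'})}$ for every quadratic polynomial $T$.

Define $g_x=x+\sigma(c_i+a_i\cdot\xi)_{i\le d}$. Step 3 gives
$$\|g_x-x-\sigma P_x\|_{L^2(q_x)}\le C\sigma\eta(x),$$
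and the same bound holds at $x'$. Together with (14) and the comparison of norms, this proves (9). ∎

### B.3. Proof of Lemma 12

Let $\alpha_j=\int_B\sqrt{f_jp}$. We may assume that $B$ has positive probability and discard the unused $f_j$. Then every $\alpha_j$ is positive, because $p_V>0$. If $f_j$ is the function assigned to $V$, Cauchy–Schwarz gives $\alpha_j\le1-\frac12H^2(p_V,p)+1/n$. The variable
$$Y=\sum_j\prod_{i=1}^n\frac{\mathbf 1_B(x_i)\sqrt{f_j(x_i)/p(x_i)}}{\alpha_j}$$
has mean at most $J$. When all the $x_i$ lie in $B$,
$$\tfrac12\sum_i\log\frac{p_{\hat V}(x_i)}{p(x_i)}\le\log Y-\tfrac n2H^2(p_{\hat V},p)+1 .$$

Fix $V\in\mathcal V$ and put $\bar m=n^{-1}\sum_im(V,x_i)$. We have $\log(p/p_{\hat V})\le m(\hat V,\cdot)$, and $\hat V$ minimizes the empirical loss up to $1/n$. On the same event, therefore,
$$H^2(p_{\hat V},p)\le[\bar m]_++\frac{2\log(1+Y)+3}n .$$
Also $n\mathbb E[\bar m]_-\le\mathbb Ee^{-n\bar m}\le1$, because $m(V,\cdot)\ge\log(p/p_V)$. Hence $\mathbb E[\bar m]_+\le\mathcal R(V)+1/n$. Take expectations, using Jensen's inequality for $\log(1+Y)$ and the bound $H^2\le2$ when some $x_i\notin B$. Taking the infimum over $V$ completes the proof. ∎
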